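# Error analysis of trigonometric regression with random frequencies: stability at every sampling ratio above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse spectrum models fit $E$ trigonometric features, usually with randomly drawn frequencies, to $N$ noisy data. The standard guarantees for independent inputs require either $N\gtrsim E\log E$ or enough regularization to leave an error that does not vanish with the noise. We prove that neither is needed. Let the inputs be uniform, and let the frequencies form a random subset, of density at most $1-\eta$, of an arbitrary pool of integer frequencies. If $E\le(1-\varepsilon)N$, then with overwhelming probability the smallest eigenvalue of the empirical Gram matrix exceeds a constant $c(\varepsilon,\eta)$, in every input dimension. This gives a sample error of the optimal order $\sqrt{E/N}$ for every regularization parameter, including zero, assuming only a square-integrable regression function and noise of finite variance. The ratio one is optimal, and the randomization cannot be removed. For sparse spectra we also find the exact leading constant of the sample error.

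## I. INTRODUCTION

Linear combinations of finitely many sines and cosines are a common substitute for kernel models when estimates must be updated quickly. Their frequencies are often drawn at random, as in sparse spectrum Gaussian processes and random feature methods [2], [3]. Motivated by learning-based control, Scampicchio, Arcari and Zeilinger [1] analyzed regularized regression on such a space under second-moment assumptions only. They bounded the sample and approximation errors, derived rules for the regularization parameter $\gamma$, and tested them on frequencies selected at random from a finite pool. They left the joint behavior in the number of data $N$ and of features $E$ to future work.

Two families of results bear on this question. Bounds from learning theory [1], [4]–[7] deteriorate as $\gamma\to0$. When $N$ is proportional to $E$, they leave an error comparable to the signal, however small the noise. Bounds based on concentration of the Gram matrix [8]–[11] allow $\gamma=0$, but require $N\gtrsim E\log E$. The logarithm can be avoided by designing the inputs [12], [13], which is impossible when they are merely observed.

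We show that, for random frequencies, observed inputs suffice as soon as $N/E$ exceeds one by any fixed margin.

Our main contribution is a constant lower bound on the smallest eigenvalue of the Gram matrix in this regime. It holds for every pool, and discarding a random one percent of the pool is enough. It yields an order-optimal sample error bound for all $\gamma\ge0$. Our second contribution is the exact sample error for sparse spectra, where the unmodelled part of the regression function turns out to act exactly like noise of the same energy.

The proof rests on a determinant inequality, valid for every frequency set, which shows that few directions are poorly observed. We then show that these directions are spread over the frequencies, so that a random deletion removes all of them.

## II. PROBLEM SET-UP

We use the framework of [1] in any input dimension $n$. After rescaling, the input space is $\mathcal X=(\mathbb R/\mathbb Z)^n$. The data $\{(x_t,y_t)\}_{t=1}^N$ are independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with uniform input marginal. We write $\|f\|$ for the norm in $\mathcal L^2(\mathcal X)$, and set
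$$f_\rho(x)=\mathbb E[y\mid x],\qquad \sigma_\rho^2=\mathbb E(y-f_\rho(x))^2 .$$

**Assumption 1.** It holds that $\|f_\rho\|\le B_f$ and $\sigma_\rho\le B_\sigma$. $\square$

Let $\mathbb Z^n_+$ be the set of lexicographically positive integer vectors. For a finite $Q\subset\mathbb Z^n_+$, put $E=2|Q|$. The vector $\phi(x)\in\mathbb R^E$ collects $\sqrt2\sin(2\pi q\cdot x)$ and $\sqrt2\cos(2\pi q\cdot x)$ for $q\in Q$. The hypothesis space is $\mathcal H=\{\phi^\top\alpha:\alpha\in\mathbb R^E\}$, with squared norm $\sum_i\alpha_i^2/\lambda_i$ for given weights $\lambda_i>0$. Define
$$G_Q=\frac1N\sum_{t=1}^N\phi(x_t)\phi(x_t)^\top,\qquad \Gamma=\gamma\,\mathrm{diag}(\lambda_i^{-1}),\qquad \bar\alpha=\int f_\rho\,\phi\,dx .$$
For $\gamma\ge0$, the regularized least-squares estimate and its population counterpart are
$$f_z=\phi^\top(G_Q+\Gamma)^{-1}\frac1N\sum_{t=1}^Ny_t\phi(x_t),\qquad f_{\mathcal H}=\phi^\top(I+\Gamma)^{-1}\bar\alpha .$$
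The *sample error* is $\|f_z-f_{\mathcal H}\|$, and the *approximation error* is $\|f_{\mathcal H}-f_\rho\|$.

**Assumption 2.** The set $Q$ is independent of the inputs, and for some $\eta\in(0,1)$ one of the following holds.

- (a) $Q$ is uniformly distributed among the subsets of cardinality $E/2$ of a finite pool $P\subset\mathbb Z^n_+$, where $E/2\le(1-\eta)|P|$.
- (b) Each $q\in\mathbb Z^n_+$ belongs to $Q$ independently, with probability $\omega_q\le1-\eta$, where $\sum_q\omega_q<\infty$. $\square$

We write $\bar E$ for the expected value of $E$. Case (a) is the design used in the experiments of [1]. Case (b) includes a Poisson number of independent draws from any spectral distribution on $\mathbb Z_+^n$, provided the expected multiplicities are bounded. The weights and the conditional law of $y$ given $x$ may depend on $Q$.

## III. SAMPLE ERROR

Let $\mu_{\min}$ denote the smallest eigenvalue. The following is our main result, and its proof is in Appendix B.

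**Theorem 1.** For all $\varepsilon,\eta\in(0,1)$ there exists $c=c(\varepsilon,\eta)\in(0,1]$ with the following property. If Assumption 2 holds and $\bar E\le(1-\varepsilon)N$, then for every $m\ge1$
$$\mathbb P\big(\mu_{\min}(G_Q)<c\big)\le CN^{-m},$$
where $C$ depends only on $\varepsilon,\eta,m$. In particular, neither constant depends on the input dimension, the pool or the probabilities $\omega_q$. $\square$

The resulting bound on the sample error is proven in Appendix C.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\bar E\le(1-\varepsilon)N$. Fix $\gamma\ge0$ and $\delta\in(0,1)$, and put $E_\gamma=\min\{E,\,2\sum_i\lambda_i/(\lambda_i+\gamma)\}$. With confidence at least $1-\delta-CN^{-m}$,
$$\|f_z-f_{\mathcal H}\|\le\frac1c\sqrt{\frac{E_\gamma\big(B_\sigma^2+\|f_{\mathcal H}-f_\rho\|^2\big)}{N\delta}} .\tag{1}$$
$\square$

The ratio one in Theorem 1 comes from the next inequality, proven in Appendix A. It requires no randomness in the frequencies.

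**Proposition 1.** For every fixed $Q$ and every $N\ge E$,
$$\frac1E\,\mathbb E\log\det G_Q\ \ge\ \log\frac{(N-E+1)^2}{2eN(N+1)}\ \ge\ \log\frac{(1-E/N)^2}{2e}.$$
$\square$

For consecutive frequencies and a square design, the expected log-determinant follows from the Vandermonde formula [14]. Our proof replaces that formula with Jensen's inequality for monic polynomials, used as in Szegő's prediction theory.

**Remark 1.** The proof gives $c\ge\exp(-C_0\nu^{-4}\log(2/\nu))$, where $\nu=\min\{\varepsilon,\eta\}$ and $C_0$ is absolute. This value is too small for numerical use. Theorems 1 and 2 identify the sampling threshold and the order of the error, while Theorem 3 below gives the leading constant for sparse spectra.

## IV. APPROXIMATION ERROR

Let $e_Q=\|f_\rho-\phi^\top\bar\alpha\|$ be the distance from $f_\rho$ to $\mathcal H$. By Parseval's identity,
$$\|f_{\mathcal H}-f_\rho\|^2=e_Q^2+\sum_{i=1}^E\Big(\frac{\gamma}{\lambda_i+\gamma}\Big)^2\bar\alpha_i^2 .$$
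The second term disappears for $\gamma=0$. The first cannot be removed, and it also enters the sample error, because unmodelled frequencies are aliased onto modelled ones. The next result, proven in Appendix D, quantifies this effect when $Q$ is a small fraction of the pool.

**Theorem 3.** Let Assumptions 1 and 2(a) hold with $E\le(1-\varepsilon)N$. Take $\gamma=0$ and put $\omega=E/(2|P|)$. There is an event $\Omega$, determined by $Q$ and the inputs, with $\mathbb P(\Omega)\ge1-CN^{-m}$, such that
$$\mathbb E\big[\|f_z-f_{\mathcal H}\|^2\,\mathbf 1_\Omega\mid Q\big]=(\sigma_\rho^2+e_Q^2)\Big(\frac{E}{N-E}+O\big(\sqrt\omega+N^{-1/6}\big)\Big)$$
for all $Q$ outside a set of probability at most $CN^{-m}$. The implied constant depends only on $\varepsilon$ and $\eta$. $\square$

The leading term is that of least squares with independent Gaussian regressors and noise variance $\sigma_\rho^2+e_Q^2$. Here it holds uniformly over all $f_\rho\in\mathcal L^2$ and all finite-variance noise, including heteroscedastic noise.

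## V. BIAS-VARIANCE TRADE-OFF

The following bound on the overall error is proven in Appendix C. It is uniform in the hyper-parameters, which may therefore be chosen from the data. Put $\breve\lambda=\min_i\lambda_i$.

**Proposition 2.** Under the assumptions of Theorem 2, with confidence at least $1-\delta-CN^{-m}$, simultaneously for all $\gamma\ge0$ and all weights,
$$\|f_z-f_\rho\|^2\le e_Q^2+\frac1{c^2}\left(\sqrt{\frac{E(B_\sigma^2+e_Q^2)}{N\delta}}+\frac{\gamma B_f}{\breve\lambda}\right)^2 .$$
$\square$

At fixed confidence, every choice
$$0\le\gamma\le\breve\lambda\,\frac{B_\sigma}{B_f}\sqrt{\frac EN}$$
thus gives a squared error of order $e_Q^2+B_\sigma^2E/N$. No estimate in $\mathcal H$ avoids the first term. The second is the minimax order under Gaussian noise whenever it does not exceed $B_f^2$, by the standard arguments of [15, Chapter 2]. Hence, in this range of signal strengths, tuning $\gamma$ can improve the worst-case error only by a constant factor.

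## VI. DISCUSSION

### A. Comparison with bounds from learning theory

For equal weights $\lambda_i=\lambda$, the bound of [1, Theorem 1] is of order
$$\frac\lambda\gamma\,E^{3/2}\sqrt{\frac{B_f^2+B_\sigma^2}{N\delta}} .$$
Combined with the approximation error, it is informative only when $N\gtrsim E^3$, and it decays as $N^{-1/4}$ after optimizing $\gamma$. Under the same moment assumptions, (1) applies from $N=E/(1-\varepsilon)$ and decays as $\sqrt{E/N}$.

The logarithm-free bound of Mourtada and Rosasco [7] holds for general bounded features. In the present setting it carries powers of $1+\lambda E/(\gamma N)$. It therefore does not vanish with the noise when $N$ is proportional to $E$.

### B. Comparison with results on random Gram matrices

Two-sided concentration, as used in [8]–[11], cannot prove Theorem 1. Let $Q$ be a random half of $\{1,\dots,F\}$, with $N$ proportional to $F$. Some interval of length $1/(10F)$ then contains an unbounded number of inputs, so the largest eigenvalue of $G_Q$ diverges.

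One-sided bounds based on moment equivalence or small-ball conditions [16], [17] do not cover this example either. The set $Q$ contains runs of order $\log F$ consecutive frequencies, so $\mathcal H$ contains functions concentrated on sets of vanishing measure.

The closest antecedent is due to Tropp [18], who built on work of Bourgain and Tzafriri. He showed that randomizing both index sets removes the logarithm from norm bounds for submatrices of the discrete Fourier transform. In regression terms, his Theorem 9 gives stability when all but a small fraction of a regular grid is observed. Farrell [19] found the limiting singular value distribution of such submatrices, and [20] concerns linear sparsity guarantees on random supports for subsampled unitary matrices. Theorem 1 treats continuously distributed inputs and arbitrary pools, down to the ratio one.

### C. On the assumptions of Theorem 1

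The ratio one cannot be lowered, since $G_Q$ is singular for $N<E$.

The condition $\eta>0$ is also necessary. Poor conditioning for consecutive frequencies is well documented [8], [14], [21], [22]. Appendix E derives the following form of it from the classical largest-gap argument.

**Proposition 3.** Let $n=1$, $Q=\{1,\dots,E/2\}$ and $E/N\to\beta\in(0,1)$. For every $b<\pi\beta$, it holds that $\mu_{\min}(G_Q)\le N^{-b}$ with probability tending to one. $\square$

For $\gamma=0$ and homoscedastic noise, the mean squared sample error given the inputs is at least $\sigma_\rho^2/(N\mu_{\min}(G_Q))$. With $N=2E$ and consecutive frequencies, it therefore diverges polynomially. After a random one percent of those frequencies is deleted, Theorem 2 makes the sample error bounded in probability.

Finally, the ratio one is not shared by all bounded orthonormal systems. Keep a fraction $1-\eta$ of the $d$ Walsh functions on a discrete cube. The inputs occupy about $d(1-e^{-N/d})$ distinct points, so invertibility asymptotically requires
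$$\frac NE\ge\frac{\log(1/\eta)}{1-\eta}>1.$$

## VII. CONCLUSIONS

Trigonometric regression with randomly selected frequencies is stable as soon as the data outnumber the features by a fixed proportion. Its error then has the optimal order under second-moment assumptions, without logarithmic oversampling and without tuning.

The analysis is limited to uniform inputs and integer frequencies. It does not determine the best constant $c(\varepsilon,\eta)$, nor the sample size needed for a given deterministic frequency set. Inputs generated by a dynamical system would be a natural next case for control applications.

## APPENDIX

We work with the exponentials $\chi_q(x)=e^{2\pi iq\cdot x}$. For $\Lambda\subset\mathbb Z^n$ of cardinality $d\le N$, set
$$u(x)=N^{-1/2}\big(\overline{\chi_q(x)}\big)_{q\in\Lambda},\qquad u_t=u(x_t),\qquad G=\sum_{t=1}^Nu_tu_t^* .$$
Then $|u(x)|\le1$ and $\int uu^*dx=I/N$, where $|\cdot|$ is the Euclidean norm. For $\Lambda=Q\cup(-Q)$, the matrix $G$ is unitarily equivalent to $G_Q$. Coordinate vectors are denoted by $\mathbf e_q$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

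An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-m})$ for every $m$, with constants depending only on $\varepsilon,\eta,m$. In the proofs of Theorems 1 and 3 we may assume that $N$ is large. The standard scalar and matrix concentration inequalities used below can be found in [23] and [24].

### A. Proof of Proposition 1

Order $\Lambda$ lexicographically as $q_1<\dots<q_d$. For $\ell\ge j$, let $\Delta(\ell,j)$ be the Gram determinant of the vectors $(\chi_{q_i}(x_t))_{t\le\ell}$, $i\le j$, with $\Delta(\ell,0)=1$. It is a nonzero trigonometric polynomial in the inputs. Hence it is almost surely positive, and $h(\ell,j)=\mathbb E\log\Delta(\ell,j)$ is finite. We show that
$$h(\ell,j)\ge j\log\frac{(\ell-j+1)^2}{2e(\ell+1)} .\tag{2}$$
Since $\det G=N^{-d}\Delta(N,d)$, this proves the proposition.

*A recursion.* Fix $j\ge1$, and call $g$ *monic* if $g\in\chi_{q_j}+\mathrm{span}\{\chi_{q_i}:i<j\}$. Jensen's formula, applied successively in each coordinate, gives
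$$\int\log|g|\,dx\ge0\qquad\text{for every monic }g.\tag{3}$$
For $\ell\ge j-1$, let $R_\ell$ be the minimum of $\sum_{t\le\ell}|g(x_t)|^2$ over monic $g$, and let $g_\ell$ be the minimizer. Then $R_{j-1}=0$, and $R_\ell=\Delta(\ell,j)/\Delta(\ell,j-1)$ for $\ell\ge j$. The recursive least-squares identity reads
$$R_{\ell+1}-R_\ell=|g_\ell(x_{\ell+1})|^2\,\frac{\Delta(\ell,j-1)}{\Delta(\ell+1,j-1)} .\tag{4}$$
To verify it, let $M$ be the Gram matrix of the first $j-1$ exponentials on the first $\ell$ inputs, and let $w^*$ be their row at $x_{\ell+1}$. The left side equals
$$\min_b\big\{b^*Mb+|g_\ell(x_{\ell+1})+w^*b|^2\big\}=\frac{|g_\ell(x_{\ell+1})|^2}{1+w^*M^{-1}w},$$
and the matrix determinant lemma gives (4).

By Cramer's rule, $g_\ell(x_{\ell+1})$ is a ratio of nonzero trigonometric polynomials, so its log-modulus is integrable. Its expectation is nonnegative by (3), because $x_{\ell+1}$ is independent of $g_\ell$.

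Let $1\le L\le\ell-j+1$. Then $R_\ell$ is at least the sum of its last $L$ increments, and hence at least $L$ times their geometric mean. The determinant ratios in (4) telescope, and taking expected logarithms gives
$$h(\ell,j)\ge\log L+\Big(1-\frac1L\Big)h(\ell,j-1)+\frac1L\,h(\ell-L,j-1).\tag{5}$$

*Induction on $j$.* The case $j=0$ of (2) is trivial. For $j\ge1$, put $a=\ell-j+1$ and $L=\lceil a^2/(2(\ell+1))\rceil$. Then $L-1<a/2$, so $L\le a$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,
$$\Big(1-\frac1L\Big)\log(a+1)+\frac1L\log(a+1-L)\ \ge\ \log a-\frac{L-1}{a^2}\ \ge\ \log a-\frac1{2(\ell+1)} .$$
Inserting the induction hypothesis into (5), we obtain
$$h(\ell,j)\ge\log\frac{a^2}{2(\ell+1)}+(j-1)\Big(\log\frac{a^2}{2e(\ell+1)}-\frac1{\ell+1}\Big).$$
As $j-1\le\ell+1$, this implies (2). $\blacksquare$

### B. Proof of Theorem 1

*Reduction to a fixed pool.* Consider case (a) of Assumption 2, and put $\nu=\min\{\varepsilon,\eta\}$. If $E\le\sqrt N$, the matrix Chernoff inequality gives $G_Q\succeq I/2$ w.o.p. Otherwise, form $Q'$ by keeping each element of $P$ independently with probability $(1+\nu/2)E/(2|P|)$. This set satisfies case (b) with parameters $\varepsilon/2$ and $\eta/2$. W.o.p. it has at least $E/2$ elements, and on that event a uniform subset of $Q'$ of size $E/2$ has the law of $Q$. Passing to a principal submatrix cannot decrease $\mu_{\min}$, so it suffices to treat case (b).

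In case (b), put $\eta_0=\nu/4$ and form a pool by including each $q$ independently with probability $\omega_q/(1-\eta_0)^2\le1$. Twice its expected size is at most $(1-\varepsilon/2)N$, so twice its size is at most $(1-\varepsilon/4)N$ w.o.p. The set $Q$ is obtained from this pool by two independent rounds of deletion, each at rate $\eta_0$.

After conditioning on the pool and renaming the parameters, we are in the following setting.

- The pool $P$ is fixed, $\Lambda=P\cup(-P)$, $d\le(1-\varepsilon)N$ and $\eta\le1/4$.
- The variables $(\xi_j)_{j\in P}$ are independent Bernoulli$(\eta)$, independent of the inputs.
- The diagonal matrix $D$ has entry $\xi_j$ at positions $\pm j$, and $D_1,D_2$ are independent copies of $D$.

We must prove that w.o.p.
$$y^*Gy\ge c\,|y|^2\qquad\text{whenever }D_1y=D_2y=0.\tag{6}$$

The first lemma shows that each single coordinate has small overlap with the poorly observed directions.

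**Lemma 1.** Let $\psi=2\log(4e/\varepsilon)$. For $N\ge6/\varepsilon$, $\tau>1$ and every $q\in\Lambda$,
$$\mathbb E\,(e^{-\tau G})_{qq}\le\frac{9\psi}{\varepsilon\log\tau}.$$
$\square$

*Proof.* Let $N_2=\lfloor\varepsilon N/2\rfloor\ge\varepsilon N/3$, $N_1=N-N_2$ and $G_1=\sum_{t\le N_1}u_tu_t^*$. Since $N_1\ge N/2$ and $1-d/N_1\ge\varepsilon/2$, Proposition 1 gives
$$\mathbb E\log\det G_1\ge d\log\frac{\varepsilon^2}{16e}.$$
Also $\mathrm{tr}\,G_1\le d$, so the eigenvalues $\mu_i$ of $G_1$ satisfy $\mathbb E\sum_i\log_+(1/\mu_i)\le d\psi$. Splitting them at $\tau^{-1/2}$ yields
$$\mathbb E\,\mathrm{tr}(I+\tau G_1)^{-1}\le d\Big(\tau^{-1/2}+\frac{2\psi}{\log\tau}\Big).$$

For $t>N_1$ put $b_t=\sqrt N\chi_q(x_t)/N_2$, and let $r=\mathbf e_q-\sum_{t>N_1}b_tu_t$. The vector $r$ is centered, independent of $G_1$, and satisfies $\mathbb Err^*\preceq I/N_2$. Moreover $\sum_t|b_t|^2=N/N_2$. By Cauchy–Schwarz, for every $y$,
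$$|y_q|^2\le\Big(r^*(I+\tau G_1)^{-1}r+\frac N{\tau N_2}\Big)\,y^*(I+\tau G)y .$$
The bracket is therefore an upper bound for $((I+\tau G)^{-1})_{qq}$. Its expectation is at most
$$\frac3\varepsilon\Big(\tau^{-1/2}+\frac{2\psi}{\log\tau}+\tau^{-1}\Big)\le\frac{9\psi}{\varepsilon\log\tau}.$$
Finally, $e^{-\tau G}\preceq(I+\tau G)^{-1}$. $\blacksquare$

A *word of length $s$* is a product
$$U=Z_ke^{-s_kG}Z_{k-1}\cdots e^{-s_1G}Z_0,\qquad s_i\ge0,\quad\sum_is_i=s,$$
where the $Z_i$ are deterministic diagonal contractions. Here we also allow $G$ to be the sum of $u_tu_t^*$ over any fixed subset of the inputs.

The next lemma shows that words are close to diagonal. For consecutive frequencies and polynomial words of fixed degree, related estimates appear in [25]. We need uniformity in $\Lambda$ and explicit dependence on the length.

**Lemma 2.** For every word $U$ of length $s$, the matrix $\mathbb EU$ is diagonal. For all $q,q'\in\Lambda$ and $p\ge2$,
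$$\|U_{q'q}-\mathbb EU_{q'q}\|_p\le e^{C_p(1+s)^2}N^{-1/2},$$
where $C_p$ depends only on $p$. $\square$

*Proof.* Translating all inputs by $x_0$ preserves their law and conjugates $U$ by $\mathrm{diag}(\overline{\chi_q(x_0)})$. Hence $\mathbb EU$ is diagonal.

View $U$ as an evolution on $[0,s]$ with generator $-G$, interrupted by the contractions $Z_i$. Let $U(b,a)$ be its part between times $a\le b$. These parts and their adjoints are again words, and all are contractions. Let $U^t$ denote the same word with input $t$ removed. Duhamel's formula gives
$$\begin{aligned}U(b,a)-U^t(b,a)&=-\int_a^bU(b,\sigma)u_tu_t^*U^t(\sigma,a)\,d\sigma\\&=-\int_a^bU^t(b,\sigma)u_tu_t^*U(\sigma,a)\,d\sigma .\end{aligned}\tag{7}$$
The function $\sigma\mapsto|U(s,\sigma)^*y|^2$ has nonnegative jumps, and between jumps its derivative is $2\sum_t|y^*U(s,\sigma)u_t|^2$. Therefore
$$\sum_t\int_0^s|y^*U(s,\sigma)u_t|^2d\sigma\le|y|^2/2 .\tag{8}$$
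All sums over $t$ run over the inputs present in the word.

We also use the following inequality. If $F$ is a function of the inputs and $F^t$ does not depend on $x_t$, then
$$\|F-\mathbb EF\|_p\le C_p\Big\|\Big(\sum_t|F-F^t|^2\Big)^{1/2}\Big\|_p .\tag{9}$$
Indeed, with $\mathbb E_t=\mathbb E[\,\cdot\mid x_1,\dots,x_t]$, the martingale differences of $F$ are $(\mathbb E_t-\mathbb E_{t-1})(F-F^t)$. Then (9) follows from Burkholder's square function inequality [26] and Stein's inequality [27], which states that $(g_t)\mapsto(\mathbb E_tg_t)$ is bounded on $L^p(\ell^2)$ for any filtration and $1<p<\infty$.

*Step 1.* Let $x$ be a fresh uniform input. Define $M_p(s)$ as the supremum of $\sqrt N\,\|u(x)^*U\mathbf e_q\|_p$ over all $q$ and all words of length at most $s$. It is finite and nondecreasing in $s$.

Take $F=\sqrt N\,u(x)^*U\mathbf e_q$, and define $F^t$ with $U^t$ in place of $U$. Since $\mathbb EU$ is a diagonal contraction, $|\mathbb E[F\mid x]|\le1$. By (7), $|F-F^t|^2\le a_tb_t$, where
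$$a_t=\int_0^s|u(x)^*U(s,\sigma)u_t|^2d\sigma,\qquad b_t=N\int_0^s|u_t^*U^t(\sigma,0)\mathbf e_q|^2d\sigma .$$
By (8), $\sum_ta_t\le1$, so $(\sum_ta_tb_t)^{p/2}\le\sum_ta_tb_t^{p/2}$. The variable $b_t$ does not depend on $x$, whereas $\int a_t\,dx\le s/N$. Since $u_t$ is independent of $U^t$, Minkowski's inequality gives $\|b_t\|_{p/2}\le\int_0^sM_p(\sigma)^2d\sigma$. Applying (9) conditionally on $x$, we get
$$M_p(s)\le1+C_p\,s^{1/p}\Big(\int_0^sM_p(\sigma)^2d\sigma\Big)^{1/2}.$$
Gronwall's lemma now gives $M_p(s)^2\le2\exp\big(2C_p^2s(1+s)\big)$.

*Step 2.* The second form of (7) and the bound $|u_t^*U(\sigma',\sigma)u_t|\le1$ show that
$$\|\mathbf e_{q'}^*U(s,\sigma)u_t\|_{2p}\le(1+s)M_{2p}(s)N^{-1/2}.$$
The first form of (7) and Hölder's inequality then give
$$\|U_{q'q}-U^t_{q'q}\|_p\le s(1+s)M_{2p}(s)^2/N .$$
The claim follows from (9), after enlarging $C_p$. $\blacksquare$

Now fix
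$$\kappa=\frac\eta{72},\qquad\theta=\frac{\eta\kappa^2}2,\qquad\tau=\exp\frac{9\psi}{\varepsilon\theta},\qquad K=\lceil\log\log N\rceil .$$
Put $B=e^{-\tau G/2}$, $A=B^2$, $v_q=B\mathbf e_q$ and $V_j=v_jv_j^*+v_{-j}v_{-j}^*$. Then $\sum_{j\in P}V_j=A\preceq I$. Define the Hermitian contraction
$$W=B(D-\eta I)B=\sum_{j\in P}(\xi_j-\eta)V_j .$$

The Catalan recursion in the next proof reflects asymptotic freeness, which is familiar in related models [28]. We need a quantitative estimate for every coordinate and for powers that grow with $N$.

**Lemma 3.** W.o.p., $|W^Kv_q|\le(\eta/6)^K$ for all $q\in\Lambda$. $\square$

*Proof.* Throughout, $0\le k\le K$. For words of length at most $(2K+1)\tau$, the bound in Lemma 2 is $N^{-1/2+o(1)}$ for each fixed $p$. In particular, Lemmas 1 and 2 show that $|v_q|^2=A_{qq}\le2\theta$ w.o.p.

*Step 1: concentration.* For fixed $\xi$,
$$|W^kv_q|^2=\big[A\big((D-\eta I)A\big)^{2k}\big]_{qq}$$
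is an entry of a word. By Lemma 2 and Markov's inequality, it is w.o.p. within $N^{-1/3}$ of its mean $g(\xi)$ over the inputs.

Change one variable $\xi_j$ with $j\ne\pm q$. By telescoping, the entry changes by a sum of $4k$ terms $\pm U'_{qq'}U''_{q'q}$, where $q'=\pm j$ and $U',U''$ are words. Both factors are off-diagonal entries. Lemma 2 and Cauchy–Schwarz show that $g$ changes by at most $N^{-1+o(1)}$.

By the bounded differences inequality, $g$ is w.o.p. within $N^{-1/3}$ of its conditional mean given $D_{qq}$. That mean is at most $\mathbb Eg/\eta$, because $g\ge0$ and both values of $D_{qq}$ have probability at least $\eta$. Hence, w.o.p.,
$$|W^kv_q|^2\le\eta^{-1}\mathbb E|W^kv_q|^2+2N^{-1/3}.$$

Let $\Theta_k$ be the supremum of $(\mathbb E|W^kv|^2)^{1/2}$ over random vectors $v$ that depend only on the inputs and satisfy $|v|\le1$. Then $\Theta_k\le\Theta_0=1$. Truncating $v_q$ gives $\mathbb E|W^kv_q|^2\le2\theta\Theta_k^2+N^{-1}$. Since $2\theta/\eta=\kappa^2$, w.o.p.
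$$|W^kv_q|\le S_k:=\kappa\Theta_k+N^{-1/9}\qquad\text{for all }q\in\Lambda,\ k\le K.\tag{10}$$

*Step 2: a recursion for $\Theta_k$.* Fix $k\ge1$ and an admissible $v$. Let $W_{(j)}$ be $W$ with $\xi_j$ resampled, and put $R_a=\max_{j,q}|W_{(j)}^av_q|$. Always $R_a\le1$. By (10) and a union bound, $R_a\le S_a$ w.o.p. Telescoping gives
$$|W^kv-W_{(j)}^kv|\le\sqrt2\sum_{a+b=k-1}R_a\Big(\sum_{q=\pm j}|v_q^*W^bv|^2\Big)^{1/2}.$$
Apply the Efron–Stein inequality conditionally on the inputs, followed by Minkowski's inequality and the bound $\sum_qv_qv_q^*\preceq I$. This yields
$$\begin{aligned}\big(\mathbb E|W^kv-\mathbb E_\xi W^kv|^2\big)^{1/2}&\le\sum_{a+b=k-1}\big(\mathbb E[R_a^2|W^bv|^2]\big)^{1/2}\\&\le\sum_{a+b=k-1}\big(S_a\Theta_b+N^{-1}\big).\end{aligned}$$

For any unit vector $w$ depending only on the inputs,
$$\mathbb E_\xi|Ww|^2\le\eta\sum_j|V_jw|^2\le2\eta R_0^2\le R_0^2 .$$
Take $w$ parallel to $\mathbb E_\xi W^kv$. Then Cauchy–Schwarz gives
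$$|\mathbb E_\xi W^kv|\le R_0\big(\mathbb E_\xi|W^{k-1}v|^2\big)^{1/2},$$
and the $L^2$ norm of the right side is at most $S_0\Theta_{k-1}+N^{-1}$. Adding the two estimates,
$$\Theta_k\le2\kappa\sum_{a+b=k-1}\Theta_a\Theta_b+4kN^{-1/9}.$$

For large $N$, the last term is at most $\kappa(3\kappa)^{k-1}$ for every $k\le K$. Induction gives $\Theta_k\le\mathrm{Cat}_k\,(3\kappa)^k$, where $\mathrm{Cat}_k\le4^k$ are the Catalan numbers. Thus $\Theta_K\le(\eta/6)^K$, and $S_K\le(\eta/6)^K$ for large $N$. The lemma follows from (10). $\blacksquare$

*Conclusion of the proof.* We use the second deletion to remove the directions that survive the first. This is the sprinkling device of percolation theory. Let $W_i$ be the matrix $W$ built from $D_i$, and put
$$T_i=\eta I+W_i=BD_iB+\eta(I-A),\qquad 0\preceq T_i\preceq I .$$
Let $\Pi$ be the spectral projector of $W_1$ onto $(-\infty,-\eta/2]$. Then $T_1\succeq\frac\eta2(I-\Pi)$. By Lemma 3, w.o.p.
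$$|\Pi v_q|^2\le(2/\eta)^{2K}|W_1^Kv_q|^2\le9^{-K}\le(\log N)^{-2}\qquad\text{for all }q .$$

Condition on the inputs and on $D_1$, and suppose that this bound holds. Then
$$\Pi W_2\Pi=\sum_j(\xi_j^{(2)}-\eta)\,\Pi V_j\Pi$$
is a sum of independent centered Hermitian matrices. Each has norm at most $L=2(\log N)^{-2}$, and the matrix variance is at most $\eta L$. The matrix Bernstein inequality [24] gives
$$\mathbb P\Big(\mu_{\min}(\Pi W_2\Pi)\le-\frac\eta2\Big)\le d\exp\Big(-\frac{\eta^2/8}{\eta L+\eta L/6}\Big)\le Ne^{-\eta(\log N)^2/20}.$$
So $\Pi T_2\Pi\succeq\frac\eta2\Pi$ w.o.p. On this event, every $y$ satisfies
$$\frac\eta2|\Pi y|^2\le2y^*T_2y+2|y-\Pi y|^2,\qquad\frac\eta2|y-\Pi y|^2\le y^*T_1y .$$
Consequently $|y|^2\le10\eta^{-2}\,y^*(T_1+T_2)y$.

Finally, suppose that $D_iy=0$. Since $(I-B)^2\preceq I-A\preceq\tau G$,
$$y^*T_iy=|D_i(B-I)y|^2+\eta\,y^*(I-A)y\le2\tau\,y^*Gy .$$
This proves (6) with $c=\eta^2/(40\tau)$. $\blacksquare$

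### C. Proofs of Theorem 2 and Proposition 2

Let $\alpha_z$ and $\alpha_{\mathcal H}$ be the coefficient vectors of $f_z$ and $f_{\mathcal H}$. Then
$$(G_Q+\Gamma)(\alpha_z-\alpha_{\mathcal H})=\zeta_\gamma,\qquad\zeta_\gamma=\frac1N\sum_t\big(y_t-f_{\mathcal H}(x_t)\big)\phi(x_t)-\Gamma\alpha_{\mathcal H}.$$
Given $Q$, the vector $\zeta_\gamma$ is centered, because $\bar\alpha-\alpha_{\mathcal H}=\Gamma\alpha_{\mathcal H}$. Since $|\phi|^2=E$ and $\phi_i^2\le2$, we have $\phi^\top(I+\Gamma)^{-1}\phi\le E_\gamma$. Therefore
$$\mathbb E\big[\,|(I+\Gamma)^{-1/2}\zeta_\gamma|^2\mid Q\big]\le\frac{E_\gamma}N\big(B_\sigma^2+\|f_{\mathcal H}-f_\rho\|^2\big).\tag{11}$$
On the event of Theorem 1, $G_Q+\Gamma\succeq c(I+\Gamma)$, so
$$|\alpha_z-\alpha_{\mathcal H}|\le|(I+\Gamma)^{1/2}(\alpha_z-\alpha_{\mathcal H})|\le c^{-1}|(I+\Gamma)^{-1/2}\zeta_\gamma|.$$
Markov's inequality proves Theorem 2.

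For Proposition 2, use $\|f_z-f_\rho\|^2=e_Q^2+|\alpha_z-\bar\alpha|^2$ and
$$\alpha_z-\bar\alpha=(G_Q+\Gamma)^{-1}(\zeta_0-\Gamma\bar\alpha).$$
The vector $\zeta_0$ depends neither on $\gamma$ nor on the weights, and it is controlled by (11) with $\gamma=0$. The claim follows from $G_Q+\Gamma\succeq cI$ and $|\Gamma\bar\alpha|\le\gamma B_f/\breve\lambda$. $\blacksquare$

### D. Proof of Theorem 3

Take $\Lambda=Q\cup(-Q)$ and $c'=c(\varepsilon/2,\eta)/2$. Define
$$\Omega=\{G\succeq c'I\},\qquad\Omega'=\{G-u_1u_1^*-u_2u_2^*\succeq c'I\}\subset\Omega.$$
By Theorem 1 for $N-2$ inputs, $\Omega'$ holds w.o.p. By Markov's inequality, $\mathbb P(\Omega'\mid Q)\ge1-N^{-2}$ w.o.p. over $Q$.

*Additive structure of $Q$.* Put
$$\varrho=\frac1N\max_{\ell\ne0}\#\{(q,q')\in\Lambda^2:q-q'=\ell\}.$$
Condition on two of the drawn frequencies, and fix a nonzero difference $\ell$ formed from them and their negatives. The number of representations of $\ell$ has conditional mean at most $\omega E+O(1)$. It changes by at most $4$ when one frequency is exchanged. Azuma's inequality for sampling without replacement and a union bound over the pairs give $\varrho\le\omega+O(N^{-1/3})$ w.o.p.

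Fix a $Q$ with both properties, and put $\vartheta=(\varrho+1/N)^{1/2}$. Grouping terms by $q-q'$ and applying Cauchy–Schwarz gives, for every matrix $M$ and vector $b$,
$$\mathrm{Var}_x\big(u(x)^*Mu(x)\big)\le\varrho\|M\|_{\rm op}^2,\qquad\int|u(x)^*b|^4dx\le\frac{\vartheta^2|b|^4}N.\tag{12}$$
Since $\int|u^*b|^2dx=|b|^2/N$, it follows that
$$N\int|u(x)^*b|^3dx\le\vartheta|b|^3.\tag{13}$$

With $z_t=y_t-f_{\mathcal H}(x_t)$, the squared sample error is
$$\frac1N\sum_{t,t'}z_tz_{t'}\,u_t^*G^{-2}u_{t'}.$$

*Diagonal terms.* By translation invariance, $\mathbb E[u_1^*G^{-2}u_1\mathbf 1_\Omega\mid x_1]$ is constant. The diagonal terms therefore contribute
$$(\sigma_\rho^2+e_Q^2)\,\mathbb E\big[N^{-1}\mathrm{tr}(G^{-1})\mathbf 1_\Omega\big].$$
Let $T=N^{-1}\sum_i1/\max\{\mu_i(G),c'\}$, which equals $N^{-1}\mathrm{tr}(G^{-1})$ on $\Omega$. By interlacing, removing or changing one input changes $T$ by $O(1/N)$. Hence $\mathrm{Var}\,T=O(1/N)$.

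The leverage $u_1^*G^{-1}u_1$ has mean $E/N$. It equals $H/(1+H)$, where $H=u_1^*(G-u_1u_1^*)^{-1}u_1$. On $\Omega'$, the mean of $H$ over $x_1$ is $T+O(1/N)$, and its variance is $O(\varrho)$ by (12). Thus
$$\frac EN=\frac{\mathbb ET}{1+\mathbb ET}+O(\vartheta),\qquad\text{so}\qquad\mathbb ET=\frac E{N-E}+O(\vartheta).$$

*Off-diagonal terms.* The noise drops out by conditional independence. Write $r=f_\rho-f_{\mathcal H}$. By translation invariance, what remains is $\iint r(x)r(x')k(x-x')\,dx\,dx'$, where
$$k(x_1-x_2)=(N-1)\,\mathbb E\big[u_1^*G^{-2}u_2\mathbf 1_\Omega\mid x_1,x_2\big].$$
The Fourier coefficients of $r$ vanish on $\Lambda$. It therefore suffices to show that $\hat k(\ell)=O(\vartheta)$ uniformly for $\ell\notin\Lambda$. Replacing $\Omega$ by $\Omega'$ changes $\hat k(\ell)$ by $O(1/N)$.

On $\Omega'$, put $M=(G-u_1u_1^*-u_2u_2^*)^{-1}$. For $i,j\in\{1,2\}$, define $H_{ij}=u_i^*Mu_j$, $H'_{ij}=u_i^*M^2u_j$ and $w_i=(1+H_{ii})^{-1}$. By the Woodbury identity, $u_1^*G^{-2}u_2$ is the $(1,2)$ entry of the $2\times2$ matrix $(I+H)^{-1}H'(I+H)^{-1}$. Expanding in the off-diagonal entries gives
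$$u_1^*G^{-2}u_2=w_1w_2\big[H'_{12}-H_{12}(w_1H'_{11}+w_2H'_{22})\big]+O\big(|H_{12}|^3+|H'_{12}|^3\big).$$
By (13), the remainder contributes $O(\vartheta)$ to $\hat k(\ell)$.

Each main term has the form $a(x_1)b(x_2)\,u_1^*M^ju_2$ with $j\in\{1,2\}$. By (12), the functions $a$ and $b$ have variance $O(\varrho)$. For $\ell\notin\Lambda$, the entries of $\sqrt N\int b\chi_\ell u\,dx$ are distinct nonconstant Fourier coefficients of $b$, so this vector has norm $O(\sqrt\varrho)$. The same holds for $a$. Each main term therefore contributes $O(\varrho)$.

Since $\vartheta=O(\sqrt\omega+N^{-1/6})$, the proof is complete. $\blacksquare$

### E. Proof of Proposition 3

Fix a small $a>0$, and set
$$g=(1-2a)\frac{\log N}N,\qquad h=a\frac{\log N}N .$$
With probability tending to one, the inputs leave a gap longer than $g+h$. Translate so that this gap contains $[-g/2,\,g/2+h]$.

Let $L_1=\lfloor(1-a)E/2\rfloor$ and $L_2=E/2-L_1$. Let $F$ be the Dirichlet kernel of degree $L_2$, normalized by $F(0)=1$, and let $\mathsf T_{2L_1}$ be the Chebyshev polynomial of degree $2L_1$. Define
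$$w(x)=F(x)\,\mathsf T_{2L_1}\Big(\frac{\cos\pi x}{\cos(\pi g/2)}\Big),\qquad f(x)=w(x)-w(x-h).$$
The function $f$ has degree at most $E/2$ and mean zero, so $f\in\mathcal H$.

At every input, $|f(x_t)|\le|F(x_t)|+|F(x_t-h)|$. By the matrix Chernoff inequality, the Gram matrix of the frequencies $-L_2,\dots,L_2$ has norm $O(\log N)$ with probability tending to one. On that event,
$$\frac1N\sum_tf(x_t)^2=O\Big(\frac{\log N}{aE}\Big).$$

On the other hand, $w(0)\ge e^{\pi L_1g}/2$, while $|w(Jh)|\le1$ for $J=\lceil1/a\rceil$. Telescoping gives $\sup|f|\ge(w(0)-1)/J$. Since $\|f\|^2\ge\sup|f|^2/E$, we conclude that
$$\mu_{\min}(G_Q)\le C_a(\log N)\,e^{-2\pi L_1g}=N^{-\pi\beta(1-a)(1-2a)+o(1)} .$$
Taking $a$ small enough proves the claim. $\blacksquare$
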